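\documentclass{article}
\usepackage{amsmath, amsthm, amssymb, times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\def\Ex{\mathop{\mathbb{E}}\nolimits}
\def\Pr{\mathop{\mathbb{P}}\nolimits}
\def\Var{\mathop{\rm Var}\nolimits}
\def\B{\mathbb{B}}
\def\R{\mathbb{R}}
\def\V{\mathbb{V}}
\def\one{\mathbf{1}}
\def\Kg{K_{\rm gen}}
\def\Kc{K_{\rm cen}}
\def\Ks{K_{\rm sym}}

\begin{document}

\title{The Exact Price of Symmetrization and Centering\\ in Nemirovski's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction.}

Let $X_1, \ldots, X_n$ be independent, square integrable random vectors in a real Banach space
$(\B,\|\cdot\|)$, and let $S_n$ be their sum. If $\B$ is a Hilbert space, variances add up, and
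\begin{equation}
\label{eq:Nem}
	\Ex \|S_n - \Ex S_n\|^2 \ \le \ K \sum_{i=1}^n \Ex \|X_i\|^2
\end{equation}
holds with $K = 1$. For other norms, bounds of this form are named after Nemirovski \cite{Nem}.
D\"umbgen, van de Geer, Veraar and Wellner \cite[Section 5]{DGVW} distinguish three cases: the
summands may be general, centered, or symmetric. Thus every space has three optimal constants,
$$
	\Kg(\B) \ \ge \ \Kc(\B) \ \ge \ \Ks(\B) ,
$$
each being the smallest $K$ such that (\ref{eq:Nem}) holds for all $n$ and all summands of the
given kind. How are these three numbers related?

The classical answer is that they agree up to a factor $4$. Let $\epsilon_1, \epsilon_2, \ldots$ be
independent Rademacher variables, independent of everything else. For $1 < p \le 2 \le q < \infty$,
the type constant $T_p = T_p(\B)$ and the cotype constant $C_q = C_q(\B)$ are the smallest numbers
with
$$
	\Ex \Bigl\| \sum_i \epsilon_i x_i \Bigr\|^p \le T_p^p \sum_i \|x_i\|^p
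	\quad\text{and}\quad
	\sum_i \|x_i\|^q \le C_q^q \Ex \Bigl\| \sum_i \epsilon_i x_i \Bigr\|^q
$$
for all finite sequences $(x_i)$ in $\B$. Conditioning shows that $\Ks = T_2^2$. By symmetrization,
centered summands satisfy
\begin{equation}
\label{eq:classical}
	\Ex \|S_n\|^p \le 2^p \, T_p^p \sum_i \Ex \|X_i\|^p
	\quad\text{and}\quad
	\sum_i \Ex \|X_i\|^q \le 2^q \, C_q^q \Ex \|S_n\|^q ;
\end{equation}
see Hoffmann-J{\o}rgensen and Pisier \cite{HJP} and Ledoux and Talagrand
\cite[Proposition 9.11]{LT}. The same argument gives $\Kg \le 4 \Ks$, and centering each summand
gives $\Kg \le 4 \Kc$. These are the conversion rules of \cite{DGVW}. There seems to be no room for
improvement, because the steps behind them are sharp. For centering this is pointed out in
\cite{DGVW}. Here is a variant of their example.

\begin{example} \textbf{(The factor $4$ for one summand)} \
\label{ex:simplex}
Let $e_1, \ldots, e_m$ be the standard basis of $\R^m$, let $\one := \sum_a e_a$, and let
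$Y := e_A$ with $A$ uniform on $\{1,\ldots,m\}$. Then $\|Y\|_1 = \|\epsilon_1 Y\|_1 = 1$, whereas
$\|Y - \Ex Y\|_1 = \|e_A - \one/m\|_1 = 2 - 2/m$.
\end{example}

Nevertheless, the factor $4$ is too large in every Banach space. Our main result identifies the
correct factors and shows that there are no further scale invariant relations.

\begin{theorem}
\label{thm:main}
{\rm (a)} In every Banach space,
\begin{equation}
\label{eq:main}
	\Ks \ \le \ \Kc \ \le \ \Kg \ \le \ \min( 3 \Ks, \, 2 \Kc ) .
\end{equation}
{\rm (b)} Conversely, let $0 < \alpha \le \beta \le \gamma \le \min(3\alpha, 2\beta)$. Then there are
finite-dimensional normed spaces $\B_1, \B_2, \ldots$ such that
$$
	k^{-1} \bigl( \Ks(\B_k), \Kc(\B_k), \Kg(\B_k) \bigr) \ \to \ (\alpha,\beta,\gamma)
	\quad\text{as} \ k \to \infty .
$$
\end{theorem}

In other words, the closure of the set of all possible pairs $(\Kc/\Ks, \Kg/\Ks)$ is the
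quadrilateral with vertices $(1,1)$, $(1,2)$, $(3/2,3)$ and $(3,3)$. We also find the best factors in
both halves of (\ref{eq:classical}), for all exponents. With $p' := p/(p-1)$, they are
$$
	\tau_p \ := \ (2^{p'} - 1)^{p-1} \ \ \text{in place of} \ 2^p ,
	\qquad
	\kappa_q \ := \ \frac{4^q}{2^q + 1} \ \ \text{in place of} \ 2^q .
$$
In particular, $\tau_2 = 3$ and $\kappa_2 = 16/5$.

We know of no earlier reduction of the universal factors in (\ref{eq:classical}). Kashlak
\cite{Kashlak} trades them, for bounded and identically distributed summands, for an additive term
which measures the asymmetry of the distribution. Massart and Rossignol \cite{MR} refine the
results of \cite{DGVW} in another direction, replacing the sum on the right of (\ref{eq:Nem}) by a
smaller quantity. Naor and Oleszkiewicz \cite{NO} obtain constants that are optimal over all Banach
spaces in moment inequalities for two independent vectors. Closest in spirit is the recent work of
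Fang and Liu \cite{FL} on the optimal ratio of Enflo to Rademacher type constants. Their lower
bound, like ours, starts from an estimate for Rademacher sums with coefficients in $\ell_1$. They
pass from there to a Banach space by a bipolar theorem, whereas we write down the norms
explicitly.

Section~\ref{sec:upper} introduces a form of symmetrization which uses infinitely many weighted
copies of each summand. Section~\ref{sec:lower} constructs spaces in which nothing better is
possible. Cotype requires different arguments in both directions and is treated in
Section~\ref{sec:cotype}. In Section~\ref{sec:comparisons} we compare old and new factors and
consider identically distributed summands. The longer proofs are collected in
Section~\ref{sec:proofs}. All random vectors are assumed to be Bochner measurable.

\section{Upper bounds: Selecting one copy out of many.}
\label{sec:upper}

\subsection{A selection identity}

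Fix $\theta \in (0,1)$, and let $\eta_1, \eta_2, \ldots$ be independent with
$$
	\Pr(\eta_l = 1) \ = \ \theta , \qquad
	\Pr \Bigl( \eta_l = - \frac{\theta}{1-\theta} \Bigr) \ = \ 1 - \theta .
$$
These variables have mean zero and variance $\theta/(1-\theta)$, and for $\theta = 1/2$ they are
Rademacher variables. Let $J_1 < J_2 < \cdots$ be the indices $l$ with $\eta_l = 1$. Finally, let
$w_1, w_2, \ldots \ge 0$ be summable weights.

\begin{lemma}
\label{lem:selection}
Let $X^{(1)}, X^{(2)}, \ldots$ be independent copies of an integrable random vector $X$, independent
of $(\eta_l)$. For any $r \ge 1$, the vector $U := X^{(J_1)} + \cdots + X^{(J_r)}$ is distributed as a
sum of $r$ independent copies of $X$, and
$$
	\Ex \Bigl( \sum_{l=1}^\infty w_l \eta_l X^{(l)} \,\Big|\, U \Bigr)
	\ = \ \frac{\Ex (w_{J_1} + \cdots + w_{J_r})}{r} \, (U - \Ex U) .
$$
\end{lemma}

We apply this with $r = 1$ to each summand $X_i$, using independent arrays $(X_i^{(l)})$ and
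$(\eta_{il})$. Since $\Pr(J_1 = l) = \theta(1-\theta)^{l-1}$, Jensen's inequality for conditional
expectations gives the following comparison.

\begin{corollary}
\label{cor:symm}
Let $b := \sum_l w_l \, \theta (1-\theta)^{l-1}$. For independent, integrable $X_1, \ldots, X_n$ and
$p \ge 1$,
$$
	b^p \Ex \|S_n - \Ex S_n\|^p
	\ \le \ \Ex \Bigl\| \sum_{i=1}^n \sum_{l=1}^\infty w_l \eta_{il} X_i^{(l)} \Bigr\|^p .
$$
\end{corollary}

The terms of the double series are independent and centered, and they are symmetric if
$\theta = 1/2$. If the $X_i$ have finite $p$-th moments, the series converges in $L_p$, so moment
inequalities for finite sums apply to it.

\subsection{Choosing the weights}

The usual symmetrization inequality is the case $\theta = 1/2$, $w = (1,0,0,\ldots)$. It is better to
spread the weights. Take $w_l := (1-\theta)^{l-1}$. Then
$\sum_l w_l^2 = 1/(\theta(2-\theta))$ and $b = 1/(2-\theta)$, so that
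$$
	b^{-2} \sum_{i,l} \Ex \bigl\| w_l \eta_{il} X_i^{(l)} \bigr\|^2
	\ = \ \frac{2-\theta}{1-\theta} \, \sum_i \Ex \|X_i\|^2 .
$$
With $\theta = 1/2$, Corollary~\ref{cor:symm} yields $\Kg \le 3 \Ks$. Letting $\theta \downarrow 0$, it
yields $\Kg \le 2 \Kc$. This proves Theorem~\ref{thm:main}~(a).

For other exponents take $\theta = 1/2$ and $w_l := 2^{-l(p'-1)}$. Then
$b = \sum_l w_l^p = 1/(2^{p'} - 1)$, whence $b^{-p} \sum_l w_l^p = \tau_p$, and we arrive at the
following result.

\begin{theorem}
\label{thm:type}
Let $\B$ be of type $p \in (1,2]$. For independent $X_1, \ldots, X_n$ with finite $p$-th moments,
$$
	\Ex \|S_n - \Ex S_n\|^p \ \le \ \tau_p \, T_p^p \sum_{i=1}^n \Ex \|X_i\|^p .
$$
\end{theorem}

\section{Lower bounds: Norms that add up row maxima.}
\label{sec:lower}

To show that these factors are optimal, we need a space in which one particular sum is large while
\textsl{all} sums of symmetric, or of centered, vectors are small. We achieve this first for a
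one-sided functional and then turn that functional into a norm.

\subsection{The largest coordinate}

For $y \in \R^m$ we write $y(a)$ for the coordinates, and $y(T) := \sum_{a \in T} y(a)$ for
$T \subset \{1,\ldots,m\}$. Let
$$
	F_t(y) \ := \ \max_{|T| \le t} y(T) ,
	\qquad
	F(y) \ := \ F_1(y) \ = \ \max \bigl( 0, y(1), \ldots, y(m) \bigr) .
$$
The vector $Y$ of Example~\ref{ex:simplex} satisfies $\|Y\|_1 = 1$ and $F(Y - \Ex Y) = 1 - 1/m$.
Centered and symmetric summands fall short of this by just the right factors.

\begin{lemma}
\label{lem:max}
Let $Y_1, \ldots, Y_n$ be independent random vectors in $\R^m$ with sum $W$.

\noindent
{\rm (a)} If the $Y_i$ are centered, then
$\Ex F(W) \le \bigl( 2^{-1} \sum_i \Ex \|Y_i\|_1^2 \bigr)^{1/2}$.

\noindent
{\rm (b)} If the $Y_i$ are symmetric and $1 < p \le 2$, then
$\Ex F(W) \le \bigl( \tau_p^{-1} \sum_i \Ex \|Y_i\|_1^p \bigr)^{1/p}$.
\end{lemma}

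The proof reduces both parts to maxima of independent real variables. For part (a), the scalar
bound needed there is contained in a result of Viakhirev, Borodin and Mkrtchian \cite{VBM}. We
include a short proof of it for completeness.

\subsection{From one-sided functionals to norms}

A norm has to treat $x$ and $-x$ alike. The next lemma shows that this costs little when the
expectations involved are large.

\begin{lemma}
\label{lem:transfer}
On a finite-dimensional space, let $|\cdot|$ be a norm, let $G \ge 0$ be sublinear, and define the norm
\begin{equation}
\label{eq:norm}
	\|x\| \ := \ \max \bigl( |x|, \, G(x), \, G(-x) \bigr) .
\end{equation}
For independent, square integrable $X_i$ and $1 \le p \le 2$, the vector $D := S_n - \Ex S_n$ satisfies
$$
	(\Ex \|D\|^p)^{1/p}
	\ \le \ \max_\pm \Ex G(\pm D) + (\Ex |D|^p)^{1/p}
		+ 2 \Bigl( \sum_i \Ex \|X_i\|^2 \Bigr)^{1/2} .
$$
\end{lemma}

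To make the first term dominant, we use matrices with many rows. For $k \ge 1$ let
$m := \lceil \log(k+2) \rceil$. The rows are taken from one of the two normed spaces
$$
\begin{array}{lcl}
	\V := \R^m & \text{with} & N(y) := \|y\|_1 , \\[0.5ex]
	\V^o := \{ y \in \R^m : \sum_a y(a) = 0 \} & \text{with}
		& N(y) := \min_{c \in \R} \|y + c \one\|_1 .
\end{array}
$$
For a matrix $x$ with rows $x_1, \ldots, x_k$ set
$$
	|x| \ := \ \Bigl( \sum_{j=1}^k N(x_j)^p \Bigr)^{1/p} ,
	\qquad
	G(x) \ := \ \sum_{j=1}^k F(x_j) .
$$
Let $\B_{k,p}$ and $\B_{k,p}^o$ be the spaces $\V^k$ and $(\V^o)^k$, respectively, with the norm
(\ref{eq:norm}).

\begin{example} \textbf{(The large sum)} \
\label{ex:large}
Let $A_1, \ldots, A_k$ be independent and uniform on $\{1,\ldots,m\}$. Let $X_j$ be the matrix whose
$j$-th row is $e_{A_j}$ and whose other rows vanish. Then $X_j$ has norm $1$ in $\B_{k,p}$, and the
centered matrix $X_j - \Ex X_j$ has norm at most $1$ in $\B_{k,p}^o$. In both spaces,
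$$
	\|S_k - \Ex S_k\| \ \ge \ G(S_k - \Ex S_k) \ = \ k (1 - 1/m) .
$$
\end{example}

\begin{proposition}
\label{prop:spaces}
For $1 < p \le 2$ we have
$T_p(\B_{k,p}^o)^p \le (\tau_p^{-1} + o(1)) \, k^{p-1}$ as $k \to \infty$. Moreover,
$$
	k^{-1} (\Ks, \Kc, \Kg) \ \to \ \begin{cases}
		(1/3, \, 1/2, \, 1) & \text{for the spaces} \ \B_{k,2} , \\
		(1/3, \, 1, \, 1)   & \text{for the spaces} \ \B_{k,2}^o .
	\end{cases}
$$
\end{proposition}

Theorem~\ref{thm:main}~(b) will follow by taking direct sums. The first assertion of the
proposition, combined with Example~\ref{ex:large}, settles the case of general $p$.

\begin{corollary}
\label{cor:type}
For every $p \in (1,2]$, the factor $\tau_p$ in Theorem~\ref{thm:type} is optimal, even for centered
summands in finite-dimensional spaces.
\end{corollary}

\section{The reverse inequality: Cotype.}
\label{sec:cotype}

For cotype we need a Rademacher sum which is dominated by $S_n$, and three copies of each summand
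turn out to be enough. Let $X_1, \ldots, X_n$ be independent and centered, let $(X_i')$ and $(X_i'')$
be independent copies of this sequence, and set
$$
	U_i \ := \ 2 X_i - X_i' - X_i'' , \qquad V_i \ := \ X_i' - X_i'' .
$$
Then $U_i + V_i = 2(X_i - X_i'')$ and $U_i - V_i = 2(X_i - X_i')$. Hence all four vectors
$\pm U_i \pm V_i$ are distributed as $2(X_i - X_i')$. Applying the definition of $C_q$ conditionally to
the $2n$ vectors $U_i, V_i$, we obtain
$$
	\sum_i \bigl( \Ex \|U_i\|^q + \Ex \|V_i\|^q \bigr)
	\ \le \ C_q^q \Ex \Bigl\| 2 \sum_i (X_i - X_i') \Bigr\|^q
	\ \le \ 4^q C_q^q \Ex \|S_n\|^q .
$$
Since $\Ex(U_i \,|\, X_i) = 2X_i$ and $\Ex(V_i \,|\, X_i') = X_i'$, the left side is at least
$(2^q + 1) \sum_i \Ex \|X_i\|^q$. This proves the inequality in the next theorem.

\begin{theorem}
\label{thm:cotype}
Let $\B$ be of cotype $q \in [2,\infty)$. For independent, centered $X_1, \ldots, X_n$ with finite
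$q$-th moments,
$$
	\sum_{i=1}^n \Ex \|X_i\|^q \ \le \ \kappa_q \, C_q^q \Ex \|S_n\|^q .
$$
For every $q$ the factor $\kappa_q$ is optimal, even among finite-dimensional spaces.
\end{theorem}

Note that $1/\kappa_q = 2^{-q} + 4^{-q}$. In view of Section~\ref{sec:upper} one might hope that further
copies would produce the whole series $\sum_l 2^{-lq}$. The reason why it stops after two terms is
the following deterministic fact.

\begin{lemma}
\label{lem:matrix}
Let $3 \le t \le m$ and $q \ge 2$. Suppose that $y_1, \ldots, y_n \in \R^m$ satisfy
$\sum_i |y_i(T)| \le 1$ whenever $|T| \le t$. Then
$$
	\sum_{i=1}^n \|y_i\|_\infty^q \ \le \ 1 + 2^{-q} + 4m/t^2 .
$$
\end{lemma}

\section{Comparisons.}
\label{sec:comparisons}

\paragraph{Identically distributed summands.}
The summands in Example~\ref{ex:large} all have different distributions. For a large sample from a
single distribution, centering is asymptotically free, and the price of symmetrization drops from
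$3$ to $2$. The upper bound below uses Lemma~\ref{lem:selection} with $r = n$. It is a relative of the
Poissonization inequalities for empirical processes; cf.\ \cite{vdVW}.

\begin{theorem}
\label{thm:iid}
If $X_1, \ldots, X_n$ are independent and identically distributed, then {\rm (\ref{eq:Nem})} holds with
$$
	K \ = \ \Bigl( 1 - \frac{1}{2\sqrt{n}} \Bigr)^{-2} \min( 2 \Ks, \, \Kc ) .
$$
On the other hand, for each $n$ there are a finite-dimensional space and centered, independent,
identically distributed $X_1, \ldots, X_n$ in it for which {\rm (\ref{eq:Nem})} requires
$K \ge (2 - o(1)) \Ks$, as $n \to \infty$.
\end{theorem}

\paragraph{Old and new factors.}
Table~\ref{tab:factors} lists the factors given by the usual symmetrization and centering arguments
next to the optimal ones.

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|}
	\hline
	Comparison & Classical & Optimal \\
	\hline\hline
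	general versus symmetric & $4$ & $3$ \\
	\hline
	centered versus symmetric & $4$ & $3$ \\
	\hline
	general versus centered & $4$ & $2$ \\
	\hline
	i.i.d.\ versus symmetric, $n \to \infty$ & $4$ & $2$ \\
	\hline
	type $p$ & $2^p$ & $(2^{p'} - 1)^{p-1}$ \\
	\hline
	cotype $q$ & $2^q$ & $4^q/(2^q+1)$ \\
	\hline
\end{tabular}
\caption{Factors valid in all Banach spaces.}
\label{tab:factors}
\end{table}

\paragraph{Particular spaces.}
Any bound that was derived with a classical factor improves accordingly. For the maximum norm on
$\R^d$, $d \ge 3$, the constants $8 \log(2d)$ and $8e \log d - 4e$ given in \cite{DGVW} for the general
case become $6 \log(2d)$ and $4e \log d - 2e$. We do not claim that these are optimal, since an
argument designed for one norm may beat any universal rule. Note also that the constants of our
extremal spaces tend to infinity. We have not determined the largest value of $\Kg$ for a given
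finite value of $\Ks > 1$.

\section{Proofs.}
\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:upper}}

\paragraph{Proof of Lemma~\ref{lem:selection}.}
Write $\mu := \Ex X$, $\eta := (\eta_l)_l$, $\xi := (X^{(J_1)}, \ldots, X^{(J_r)})$ and
$W := \sum_l w_l \eta_l X^{(l)}$. The series converges in $L_1$. Given $\eta$, the indices
$J_1, \ldots, J_r$ are fixed and distinct, and the $X^{(l)}$ are still independent copies of $X$. Hence
$\xi$ consists of $r$ independent copies of $X$ and is independent of $\eta$. As $\eta_{J_s} = 1$,
$$
	\Ex(W \,|\, \eta, \xi)
	\ = \ \sum_{s=1}^r w_{J_s} (X^{(J_s)} - \mu) + \mu \sum_{l=1}^\infty w_l \eta_l .
$$
Integrating out $\eta$ removes the last term and leaves
$\Ex(W \,|\, \xi) = \sum_s (\Ex w_{J_s}) (X^{(J_s)} - \mu)$. Finally,
$\Ex(X^{(J_s)} - \mu \,|\, U) = (U - \Ex U)/r$ by exchangeability. \hfill $\Box$

\subsection{Proofs for Section~\ref{sec:lower}}

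\paragraph{Proof of Lemma~\ref{lem:max}.}
In part (a) put $p := 2$. We may assume that the right sides are finite.

\textsl{Step 1: Reduction to independent coordinates.}
Independently for each $i$, draw an index $A_i$ with
$\Pr(A_i = a \,|\, Y_i) = |Y_i(a)| / \|Y_i\|_1$, and set
$\xi_i := \mathrm{sign}(Y_i(A_i)) \|Y_i\|_1$. If $Y_i = 0$, let $A_i := 1$ and $\xi_i := 0$. Then
$\Ex(\xi_i e_{A_i} \,|\, Y_i) = Y_i$. Since $F$ is convex,
$$
	\Ex F(W) \ \le \ \Ex F(Z) \quad\text{with}\quad Z := \sum_i \xi_i e_{A_i} .
$$
Now condition on $A := (A_1, \ldots, A_n)$. The $\xi_i$ remain independent. They are conditionally
centered, because $\Ex \xi_i 1_{[A_i = a]} = \Ex Y_i(a) = 0$ for every $a$. In part (b) they are
conditionally symmetric, because $(\xi_i,A_i)$ and $(-\xi_i,A_i)$ have the same distribution. So the
coordinates $Z(a) = \sum_{i : A_i = a} \xi_i$ are conditionally independent and centered, respectively
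symmetric, and
$$
	\sum_a \Ex \bigl( |Z(a)|^p \,\big|\, A \bigr) \ \le \ \sum_i \Ex \bigl( |\xi_i|^p \,\big|\, A \bigr) .
$$
In part (a) this is the additivity of variances, and in part (b) it holds because $T_p(\R) = 1$. As
$|\xi_i| = \|Y_i\|_1$ and $u \mapsto u^{1/p}$ is concave, it suffices to prove the following. If $Z$ has
independent coordinates and $v := \sum_a \Ex |Z(a)|^p$, then $\Ex F(Z) \le (v/2)^{1/2}$ in the centered
case with $p = 2$, and $\Ex F(Z) \le (v/\tau_p)^{1/p}$ in the symmetric case.

\textsl{Step 2: Symmetric coordinates.}
Condition on the moduli $|Z(a)|$, and arrange them as $z_1 \ge \cdots \ge z_m$. The signs are independent
Rademacher variables, and $F(Z) = z_l$ if the first positive sign occurs at place $l$. By H\"older's
inequality, the conditional mean of $F(Z)$ is
$$
	\sum_{l=1}^m 2^{-l} z_l \ \le \ (2^{p'} - 1)^{-1/p'} \|Z\|_p \ = \ \tau_p^{-1/p} \|Z\|_p ,
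$$
and $\Ex \|Z\|_p \le v^{1/p}$.

\textsl{Step 3: Centered coordinates.}
For $u \ge 0$ let $g_a(u) := \Pr(Z(a) > u) < 1$. The negative part $Z(a)^-$ has mean
$\int_0^\infty g_a$, and it vanishes with probability at least $g_a(0)$. The Cauchy--Schwarz inequality
and the monotonicity of $g_a$ give
$$
	\Ex (Z(a)^-)^2
	\ \ge \ \frac{\bigl( \int_0^\infty g_a \bigr)^2}{1 - g_a(0)}
	\ = \ \int_0^\infty \frac{2 g_a(u) \int_0^u g_a}{1 - g_a(0)} \, du
	\ \ge \ \int_0^\infty \frac{2u \, g_a(u)^2}{1 - g_a(u)} \, du .
$$
Adding $\Ex (Z(a)^+)^2 = \int_0^\infty 2u \, g_a(u) \, du$, we find that
$$
	\Ex Z(a)^2 \ \ge \ \int_0^\infty \frac{2u \, g_a(u)}{1 - g_a(u)} \, du
	\ \ge \ - \int_0^\infty 2u \log(1 - g_a(u)) \, du .
$$
Thus $H := - \sum_a \log(1 - g_a)$ satisfies $\int_0^\infty 2u H(u) \, du \le v$, and
$\Pr(F(Z) > u) = 1 - e^{-H(u)}$ by independence. For any $c > 0$ and $u > 0$,
$$
	1 - e^{-H(u)} \ \le \ \frac{u}{c} H(u)
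		+ 1_{[u < c]} \Bigl( 1 - \frac{u}{c} - \frac{u}{c} \log \frac{c}{u} \Bigr) .
$$
For $u \ge c$ this follows from $1 - e^{-h} \le h$. For $u < c$ the right side is the tangent of the
concave function $h \mapsto 1 - e^{-h}$ at $h = \log(c/u)$. Integration yields
$\Ex F(Z) \le v/(2c) + c/4$, and the infimum over $c$ is $(v/2)^{1/2}$. \hfill $\Box$

\paragraph{Proof of Lemma~\ref{lem:transfer}.}
Pointwise,
$$
	\|D\| \ \le \ \max_\pm \Ex G(\pm D) + |D| + \sum_\pm \bigl| G(\pm D) - \Ex G(\pm D) \bigr| .
$$
By sublinearity, $|G(x) - G(y)| \le \|x - y\|$. The vector $D - X_i$ is a function of $(X_l)_{l \ne i}$. So
the Efron--Stein inequality \cite[Theorem 3.1]{BLM} shows that
$$
	\Var G(D) \ \le \ \sum_i \Ex \bigl( G(D) - G(D - X_i) \bigr)^2 \ \le \ \sum_i \Ex \|X_i\|^2 ,
$$
and likewise for $G(-D)$. Now take $L_p$-norms and use $p \le 2$. \hfill $\Box$

\paragraph{Proof of Proposition~\ref{prop:spaces}.}
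On both $\V$ and $\V^o$,
\begin{equation}
\label{eq:N}
	F(y) \ \le \ \|y\|_2 \ \le \ N(y) \ \le \ \sqrt{m} \, \|y\|_2 .
\end{equation}
On $\V^o$, the middle inequality holds because $y$ is orthogonal to $\one$.

Let $X_1, \ldots, X_n$ be independent random elements of $\B_{k,p}$ or $\B_{k,p}^o$, with rows $X_{i,j}$, and
let $D_j$ be the rows of $D = S_n - \Ex S_n$. We assume that either $p = 2$ or $X_i = \epsilon_i x_i$ with
fixed matrices $x_i$. Put
$$
	\Gamma := \sum_i \Ex \|X_i\|^p , \qquad \Gamma_j := \sum_i \Ex N(X_{i,j})^p ,
$$
so that $\sum_j \Gamma_j \le \Gamma$. Under either assumption,
$\sum_i \Ex \|X_i\|^2 \le \Gamma^{2/p}$ and
\begin{equation}
\label{eq:rows}
	\Ex \|D_j\|_2^2 \ \le \ \sum_i \Ex N(X_{i,j})^2 \ \le \ \Gamma_j^{2/p} .
\end{equation}
By (\ref{eq:N}), this entails $\Ex |D|^p \le m^{p/2} \Gamma$. Suppose now that
$\Ex F(\pm D_j) \le \lambda \Gamma_j^{1/p}$ for all $j$. Then
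$\Ex G(\pm D) \le \lambda k^{1/p'} \Gamma^{1/p}$ by H\"older's inequality, and Lemma~\ref{lem:transfer} gives
\begin{equation}
\label{eq:lambda}
	\Ex \|D\|^p \ \le \ \bigl( \lambda k^{1/p'} + \sqrt{m} + 2 \bigr)^p \, \Gamma .
\end{equation}
The following values of $\lambda$ are admissible:
\begin{quote}
(i) $\lambda = 1$ in both spaces;\\
(ii) $\lambda = 2^{-1/2}$ for centered summands in $\B_{k,2}$;\\
(iii) $\lambda = \tau_p^{-1/p} + 1/m$ for summands $\epsilon_i x_i$ in both spaces.
\end{quote}
Here (i) follows from (\ref{eq:N}) and (\ref{eq:rows}), while (ii), and (iii) for $\B_{k,p}$, follow from
Lemma~\ref{lem:max}. To verify (iii) for $\B_{k,p}^o$, write any $y_i \in \V^o$ as $z_i - c_i \one$ with
$\|z_i\|_1 = N(y_i)$. Then $c_i$ is the average of the coordinates of $z_i$, so $|c_i| \le N(y_i)/m$. Hence
$$
	\Ex F \Bigl( \sum_i \epsilon_i y_i \Bigr)
	\le \Ex F \Bigl( \sum_i \epsilon_i z_i \Bigr) + \Ex \Bigl| \sum_i \epsilon_i c_i \Bigr|
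	\le \Bigl( \tau_p^{-1/p} + \frac{1}{m} \Bigr) \Bigl( \sum_i N(y_i)^p \Bigr)^{1/p} .
$$

Since $m \to \infty$ and $\sqrt{m} = o(k^{1/p'})$, inequality (\ref{eq:lambda}) proves the bound for $T_p$. For
$p = 2$ it shows that $\Ks \le (1/3 + o(1))k$ and $\Kg \le (1 + o(1))k$ in both spaces, and that
$\Kc(\B_{k,2}) \le (1/2 + o(1))k$. On the other hand, by Example~\ref{ex:large}, both $\Kg(\B_{k,2})$ and
$\Kc(\B_{k,2}^o)$ are at least $k(1 - 1/m)^2$. The remaining bounds now follow from (\ref{eq:main}).
\hfill $\Box$

\paragraph{Proof of Theorem~\ref{thm:main}~(b).}
In $\ell_1^k$ all three constants are equal to $k$. Indeed, as in \cite{DGVW}, the summands
$\epsilon_i e_i$ give the lower bound, and comparison with the Euclidean norm gives the upper bound. For an
$\ell_2$-direct sum of spaces, both sides of (\ref{eq:Nem}) are sums over the components. So each of its
three constants is the maximum of the corresponding constants of the components. Let
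$$
	\B_k \ := \ \ell_1^{\lceil \alpha k \rceil} \, \oplus_2 \, \B^o_{\lceil \beta k \rceil, 2}
		\, \oplus_2 \, \B_{\lceil \gamma k \rceil, 2} .
$$
By Proposition~\ref{prop:spaces}, $k^{-1}(\Ks,\Kc,\Kg)$ converges to the coordinatewise maximum of
$$
	(\alpha,\alpha,\alpha) , \qquad (\beta/3,\beta,\beta) \qquad\text{and}\qquad (\gamma/3,\gamma/2,\gamma) .
$$
Under our assumptions this maximum is $(\alpha,\beta,\gamma)$. \hfill $\Box$

\subsection{Proofs for Section~\ref{sec:cotype}}

\paragraph{Proof of Lemma~\ref{lem:matrix}.}
After changing signs we may assume that $\|y_i\|_\infty = y_i(a_i)$ for some index $a_i$. For
$1 \le a \le m$ let
$$
	z_a := \sum_{i : a_i = a} y_i , \qquad d_a := z_a(a) = \sum_{i : a_i = a} \|y_i\|_\infty .
$$
Then $\sum_i \|y_i\|_\infty^q \le \sum_a d_a^q$. Label the coordinates so that $d_1 \ge \cdots \ge d_m$. For
$r \le t$ and $T \subset \{1,\ldots,r\}$, the hypothesis implies that
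$$
	\sum_{a,b=1}^r \bigl( 2 \cdot 1_{[a \in T]} - 1 \bigr) 1_{[b \in T]} \, z_a(b)
	\ \le \ \sum_{a=1}^r |z_a(T)| \ \le \ 1 .
$$
We use this three times: with $r = 1$ and $T = \{1\}$; with $r = 3$, averaging over the two-point sets $T$;
and with $r = t$, averaging over all $T$. In both averages the terms with $a \ne b$ cancel, and we obtain
\begin{equation}
\label{eq:d}
	d_1 \le 1 , \qquad d_1 + d_2 + d_3 \le 3/2 , \qquad d_1 + \cdots + d_t \le 2 .
\end{equation}
Put $u := d_3 \in [0,1/2]$. Then
$$
	\sum_{a \le t} d_a^2 \ \le \ d_1^2 + d_2^2 + u (2 - d_1 - d_2)
	\ = \ d_1(d_1 - u) + d_2(d_2 - u) + 2u .
$$
The function $d \mapsto d(d-u)$ is convex and increasing on $[u,\infty)$. So under the constraints
$u \le d_2 \le d_1 \le 1$ and $d_1 + d_2 \le 3/2 - u$, the right side is largest at
$(d_1,d_2) = (1, 1/2 - u)$ if $u \le 1/4$, and at $(d_1,d_2) = (3/2 - 2u, u)$ if $u \ge 1/4$. Its values there are
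$$
	5/4 - 2u (1/4 - u) \qquad\text{and}\qquad 5/4 - 6 (u - 1/4)(2/3 - u) ,
$$
respectively. Hence $\sum_{a \le t} d_a^2 \le 5/4$. Together with $d_1 \le 1$, this says that
$(d_a^2)_{a \le t}$ is weakly majorized by $(1, 1/4, 0, \ldots, 0)$. As $v \mapsto v^{q/2}$ is convex and
increasing, $\sum_{a \le t} d_a^q \le 1 + 2^{-q}$. Finally, (\ref{eq:d}) gives $d_a \le 2/t \le 1$ for
$a > t$, so that $\sum_{a > t} d_a^q \le 4m/t^2$. \hfill $\Box$

\paragraph{Proof of Theorem~\ref{thm:cotype}.}
Only the optimality of $\kappa_q$ remains to be shown.

\textsl{Step 1: The space.}
Fix an integer $s \ge 2$ and $\delta \in (0,1/2)$, and put
$$
	t := s^2 , \qquad m := s^3 , \qquad h := \lceil s m (2t)^q \rceil .
$$
Let $k \ge h$. For a $k \times m$ matrix $x$, evaluate $F_t$ on each of its rows, and let $Q(x)$ be the average
of the $h$ largest values. Then $Q$ is nonnegative and sublinear. We equip these matrices with the norm
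$$
	\|x\| \ := \ \max \bigl( \|x\|_\infty , \ Q(x) + Q(-x) \bigr) ,
$$
where $\|x\|_r$ denotes the $r$-norm of the vector of all entries.

Let $A_1, \ldots, A_k$ be independent and uniform on $\{1,\ldots,m\}$, and let $X_j$ have $j$-th row
$e_{A_j} - \one/m$ and zeros elsewhere. The $X_j$ are centered with $\|X_j\| \ge 1 - 1/m$, while
$\|S_k\|_\infty \le 1$, $Q(S_k) \le 1$ and $Q(-S_k) \le t/m = 1/s$. Thus
\begin{equation}
\label{eq:cotype-example}
	\frac{\sum_j \Ex \|X_j\|^q}{\Ex \|S_k\|^q} \ \ge \ k \Bigl( \frac{1 - 1/m}{1 + 1/s} \Bigr)^q .
\end{equation}
We shall prove that
\begin{equation}
\label{eq:cotype-bound}
	C_q^q \ \le \ k \Bigl\{ (1/2 + \delta)^q (1 + 2^{-q} + 4/s) + \delta + 1/s \Bigr\} + M
\end{equation}
with $M$ not depending on $k$. Dividing (\ref{eq:cotype-example}) by (\ref{eq:cotype-bound}) and letting
$k \to \infty$, then $\delta \to 0$, and then $s \to \infty$, we see that any universal factor is at least
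$2^q/(1 + 2^{-q}) = \kappa_q$.

\textsl{Step 2: Removing $Q$ from the summands.}
Let $x_1, \ldots, x_n$ be matrices, with rows $x_{i,j}$, such that $Y := \sum_i \epsilon_i x_i$ satisfies
$\Ex \|Y\|^q = 1$. We have to bound $\sum_i \|x_i\|^q$. For every position $(j,a)$,
\begin{equation}
\label{eq:entries}
	\sum_i x_{i,j}(a)^2 \ = \ \Ex Y_j(a)^2 \ \le \ 1 .
\end{equation}
In particular, $\|x_i\|_\infty \le 1$ and $\sum_i \|x_i\|_q^q \le km$. Since $h Q(x)$ is a sum of at most $ht$
entries of $x$, H\"older's inequality gives $Q(\pm x) \le t h^{-1/q} \|x\|_q$. Therefore
\begin{equation}
\label{eq:remove}
	\sum_i \|x_i\|^q \ \le \ \sum_i \|x_i\|_\infty^q + \frac{(2t)^q km}{h}
	\ \le \ \sum_i \|x_i\|_\infty^q + \frac{k}{s} .
\end{equation}

\textsl{Step 3: Good and bad rows.}
By the Berry--Esseen theorem there are $\rho, \pi_o \in (0,1)$, depending only on $m$ and $\delta$, such that
\begin{equation}
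\label{eq:BE}
	\Pr \Bigl( \sum_i \epsilon_i c_i \ge 1 \Bigr) \ \ge \ \pi_o
	\quad\text{whenever}\quad \max_i |c_i| \le \rho , \ \ \sum_i c_i^2 \ge \delta/m .
\end{equation}
We may assume that $\pi_o \le 2^{-m/\rho^2}$. Call $i$ \textsl{large} if $\|x_i\|_\infty > \rho$, and
\textsl{small} otherwise. Split $\{1,\ldots,n\}$ into disjoint sets $I_1, \ldots, I_k$ such that
$\|x_i\|_\infty = \|x_{i,j}\|_\infty$ for $i \in I_j$. By (\ref{eq:entries}),
\begin{equation}
\label{eq:anyrow}
	\sum_{i \in I_j} \|x_i\|_\infty^q \ \le \ \sum_{i \in I_j} \|x_i\|_\infty^2 \ \le \ m ,
\end{equation}
so $I_j$ contains at most $m/\rho^2$ large indices. Call row $j$ \textsl{good} if
$$
	\max_{|T| \le t} \sum_{i \in I_j \ \text{large}} |x_{i,j}(T)| \ \le \ 1/2 + \delta
	\qquad\text{and}\qquad
	\sum_{i \in I_j \ \text{small}} \|x_i\|_\infty^2 \ \le \ \delta ,
$$
and \textsl{bad} otherwise. For a good row, Lemma~\ref{lem:matrix} yields
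$$
	\sum_{i \in I_j} \|x_i\|_\infty^q \ \le \ (1/2 + \delta)^q (1 + 2^{-q} + 4/s) + \delta .
$$
In view of (\ref{eq:remove}) and (\ref{eq:anyrow}), inequality (\ref{eq:cotype-bound}) follows once we bound
the number $L$ of bad rows independently of $k$ and of the matrices $x_i$.

\textsl{Step 4: There are few bad rows.}
For each bad row $j$ there are sets $I_j' \subset I_j$ and $T_j$, with $|T_j| \le t$, such that
$$
	\zeta_j \ := \ \sum_{i \in I_j'} \epsilon_i x_{i,j}(T_j)
	\quad\text{satisfies}\quad \Pr(\zeta_j \ge 1/2 + \delta) \ \ge \ \pi_o .
$$
If the first condition fails, take the large indices and a maximizing set $T_j$. All terms are then
nonnegative with probability at least $2^{-m/\rho^2}$. If the second condition fails, take the small
indices and $T_j = \{a\}$, where $\sum_{i \in I_j'} x_{i,j}(a)^2 \ge \delta/m$, and apply (\ref{eq:BE}). The
$\zeta_j$ are independent, because the sets $I_j'$ are disjoint.

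Choose an integer $R \ge h$, depending only on $h$, $\pi_o$ and $\delta$, such that a binomial variable with
parameters $R$ and $\pi_o$ is at least $h$ with probability at least $(1+\delta)/(1+2\delta)$. Suppose that
$L \ge R$. For bad rows $j, l$ let $v_{jl} := \sum_{i \in I_l'} x_{i,j}(T_j)^2$. Then
$\sum_l v_{jl} \le \Ex Y_j(T_j)^2 \le t^2$. Averaging over all sets of $R$ bad rows, we find one such set
$\mathcal{R}$ with
$$
	\sum_{j,l \in \mathcal{R}, \, j \ne l} v_{jl}
	\ \le \ \frac{R(R-1)}{L(L-1)} \, L t^2 \ \le \ \frac{R^2 t^2}{L} .
$$
Let $Y' := \sum_{l \in \mathcal{R}} \sum_{i \in I_l'} \epsilon_i x_i$ and
$\Delta := \max_{j \in \mathcal{R}} |Y'_j(T_j) - \zeta_j|$. The left side of the last display equals
$\sum_{j \in \mathcal{R}} \Ex (Y'_j(T_j) - \zeta_j)^2$, so $\Ex \Delta \le Rt/\sqrt{L}$. If
$\zeta_j \ge 1/2 + \delta$ for at least $h$ rows $j \in \mathcal{R}$, then $Q(Y') \ge 1/2 + \delta - \Delta$. In
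any case $Q(Y') \ge 0$. Consequently,
$$
	\Ex Q(Y') \ \ge \ (1/2 + \delta) \frac{1+\delta}{1+2\delta} - \frac{Rt}{\sqrt{L}}
	\ = \ \frac{1+\delta}{2} - \frac{Rt}{\sqrt{L}} .
$$
But $Y'$ is symmetric and is a conditional expectation of $Y$, so that
$$
	2 \Ex Q(Y') \ = \ \Ex \bigl( Q(Y') + Q(-Y') \bigr) \ \le \ \Ex \|Y'\| \ \le \ \Ex \|Y\| \ \le \ 1 .
$$
Hence $L \le (2Rt/\delta)^2$, and this bound is also true if $L < R$. Thus (\ref{eq:cotype-bound}) holds with
$M = m (2Rt/\delta)^2$. \hfill $\Box$

\subsection{Proofs for Section~\ref{sec:comparisons}}

\paragraph{Proof of Theorem~\ref{thm:iid}.}
For an integer $L \ge 2$, apply Lemma~\ref{lem:selection} with $X = X_1$, $r = n$, $\theta = 1/L$ and
$w_l = 1_{[l \le Ln]}$. Then $w_{J_1} + \cdots + w_{J_n} = \min(M,n)$, where $M$ is binomial with parameters $Ln$
and $1/L$. Since $M$ has mean $n$ and variance at most $n$,
$$
	\Ex \min(M,n) \ = \ n - \Ex |M - n| / 2 \ \ge \ n - \sqrt{n}/2 .
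$$
By Jensen's inequality,
$$
	\Bigl( 1 - \frac{1}{2\sqrt{n}} \Bigr)^2 \Ex \|S_n - \Ex S_n\|^2
	\ \le \ \Ex \Bigl\| \sum_{l=1}^{Ln} \eta_l X^{(l)} \Bigr\|^2
	\ \le \ \Kc \, \frac{L}{L-1} \, n \Ex \|X_1\|^2 .
$$
For $L = 2$ we may replace $\Kc$ with $\Ks$. This and the limit $L \to \infty$ give the first assertion.

For the second one let $n \ge 2$ and $m := n^2$, and equip $\R^m$ with the norm (\ref{eq:norm}), where
$|y| := \|y\|_2$ and $G := F_n$. Note that $F_n(y) \le \sqrt{n} \, \|y^+\|_2$, with $y^+$ the coordinatewise
positive part. A Rademacher sum $D = \sum_i \epsilon_i x_i$ satisfies
$$
	2 \Ex \|D^+\|_2^2 \ = \ \Ex \|D\|_2^2 \ \le \ \sum_i \|x_i\|^2 ,
$$
so Lemma~\ref{lem:transfer} gives $\Ks \le (\sqrt{n/2} + 3)^2$. Now let $X_i := e_{A_i} - \one/m$ with
$A_1, \ldots, A_n$ independent and uniform on $\{1,\ldots,m\}$. Then $\|X_i\| \le 1$, and the set
$T = \{A_1, \ldots, A_n\}$ shows that $F_n(S_n) \ge n - n^2/m = n - 1$. Thus (\ref{eq:Nem}) requires
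$$
	\frac{K}{\Ks} \ \ge \ \frac{(n-1)^2}{n \, (\sqrt{n/2} + 3)^2} \ \to \ 2 .
	\eqno{\Box}
$$

\end{document}
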